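# mixTutor: Learning the Optimal Course When Student Types Are Hidden

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tutors that learn from final exam scores have been analyzed against a greedy, *best-first* benchmark. We ask when the optimal course itself can be learned. We assume that the expected score depends only on a hidden student type and on which of $Q$ materials are shown. We also assume that, for each type, the score is a gross substitutes function, so that best-first is optimal when the type is known. For two types, the answer depends on the range $\gamma$ of the type probability across the observed student contexts.

(*i*) Given a lower bound $\gamma>0$ on this range and a fixed distribution on finitely many contexts, a polynomial-time tutor has average regret $\tilde O(Q^4(\gamma^2n)^{-1/3})$ over $n$ students against the optimum. It never observes a type.

(*ii*) For $\gamma\le 1/2$, this rate is optimal up to a polynomial in $Q$ until $n$ is exponential in $Q$.

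(*iii*) For $\gamma=0$, the optimal regret lies between $\Omega(1/\log n)$ and $O(\log Q/\log n)$ over the same range of $n$. In particular, valuated matroid intersection needs exponentially many queries when only the sum of the two valuations can be evaluated.

For three types, constant regret can persist for exponentially many students.

**Index Terms.** Online learning, personalized education, gross substitutes, valuated matroid intersection, query complexity.

## I. Introduction

A web-based course can give each student a different selection of teaching materials. It must learn which selections work from the exam scores of earlier students, and there are far too many selections to try. Tekin and van der Schaar [1] proposed eTutor for this task. Their goal was the most effective course for each student. Their guarantee, however, compares eTutor with the *best-first* (BF) tutor, which keeps adding the most useful material until the gain no longer pays for the student's time.

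When the score depends on the set of materials shown, it is known when this benchmark is the right one. BF is optimal for every vector of real material prices exactly when the score is a *gross substitutes* function [3], [4]. This property can fail under averaging, and a tutor sees only averages. For example, the system deployed in [1] asks each student whether she is confident about the topic. Either answer may come from a prepared or an unprepared student. Each context is then a mixture of two types, and BF can be suboptimal even though it is optimal for each type.

We determine when the optimal course can be learned in this situation. All results assume gross substitutes scores for each type. Order effects and feedback during the course are not modeled.

1. **Two types, informative contexts.** Suppose that two contexts contain the types in different proportions. Our algorithm, mixTutor, learns the optimal course for every context at a polynomial rate (Theorem 1). It needs only a lower bound $\gamma$ on the difference between the proportions. For $\gamma\le1/2$, its dependence on $\gamma$ and $n$ is optimal until $n$ is exponential in $Q$ (Theorem 3).
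2. **Two types, uninformative contexts.** Accuracy $\epsilon$ can be reached with $Q^{O(1/\epsilon)}$ students per context (Theorem 2). Average regret $\epsilon$ requires $2^{\Omega(1/\epsilon)}$ students when $Q\ge1/\epsilon$ (Theorem 3). Exact knowledge of the mean score of every course tried does not remove this barrier (Corollary 1).
3. **Three types.** Some populations force constant regret for $2^{\Omega(Q)}$ students, even if each type is disclosed after the exam (Theorem 4).

Contexts therefore have a second use besides personalization. A question that barely predicts a student's type can reduce the cost of learning from exponential to polynomial.

### A. Related Work

Table I summarizes the closest work. The guarantees of [1] and its successor [2] are relative to BF. For general submodular scores, Tajdini, Jain and Jamieson [5] obtain nearly optimal regret against a robust greedy benchmark. Oki and Sakaue [6] compete with the true optimum for a single gross substitutes function, which is our one-type case.

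With separate exact access to both types, finding the best course is valuated matroid intersection, solved in polynomial time by Murota [7]. Two special cases remain tractable when only the sum is available. Bérczi, Király, Yamaguchi and Yokoi [8] solve weighted matroid intersection from the sum of the two rank functions. Hirai, Iwamasa, Murota and Živný [9] recover a decomposition for a class of explicitly given quadratic functions. Corollary 1 shows that the general valuated problem is exponentially hard. We are not aware of an earlier superpolynomial lower bound for it, or of an algorithm that works from two mixtures with unknown weights.

| Work | Benchmark | Objective | Available information |
|---|---|---|---|
| [1], [2], [5] | Greedy | Sequential or submodular | Noisy scores |
| [6] | Optimum | One type | Noisy scores |
| [7] | Optimum | Two types | Exact value of each type |
| [8] | Optimum | Known weights, two matroids | Exact sum of ranks |
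| This paper | Optimum | Two types | Noisy scores of unknown mixtures |

*Table I. Benchmarks and information in the closest work.*

Several of our tools are borrowed. The exchange graph, the shortest-cycle rule and Lemma 2 come from [7], and Lemma 1 is a quantitative form of its unique-max lemma. Extrapolating along the line through two mixtures is familiar from learning with contaminated labels [10]. Cutting long exchanges into short ones follows Lee, Sviridenko and Vondrák [11]. Theorem 4 hides low-rank sets in a matroid, as do Balcan and Harvey [12] and the lower bound for exact three-matroid intersection in [13].

## II. Formalism, Algorithm and Analysis

### A. Problem Definition

Let $\mathcal Q$ be a set of $Q\ge2$ materials with known costs $c_q\in[0,1]$. A *course* is a set $S\subseteq\mathcal Q$, and $c(S)=\sum_{q\in S}c_q$.

Students arrive independently from a fixed distribution. Student $i$ reveals a context $x_i$ in a finite set $\mathcal X$, receives a course $S_i$ and takes the exam. Every context has probability at least $\nu>0$. A student with context $x$ has type 1 with probability $\lambda_x$ and type 2 otherwise. Given her context, her type $j$ and her course $S$, her score lies in $[0,1]$ and has mean $f_j(S)$. The types, the $\lambda_x$ and the $f_j$ are unknown to the tutor.

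**Assumption 1.** Each $f_j$ is gross substitutes. In the equivalent exchange form of [14], this means that for all courses $S,T$ and all $a\in S\setminus T$,
$$f_j(S)+f_j(T)\le\max\Big\{f_j(S-a)+f_j(T+a),\ \max_{b\in T\setminus S}\big[f_j(S-a+b)+f_j(T+a-b)\big]\Big\}.$$

We use two standard facts [4], [15].

**(F1)** Gross substitutes functions are submodular. The class is closed under nonnegative scaling and under adding affine functions. It contains matroid rank functions. It also contains assignment functions, which map $S$ to the largest weight of a matching of materials in $S$ into a fixed set of slots.

**(F2)** Add $Q+1$ dummy materials, and call any $Q$-element subset $B$ of the enlarged set a *padded course*. If $f$ is gross substitutes, then $u(B)=f(B\cap\mathcal Q)$ is a *valuated matroid*. That is, for all padded courses $B,O$ and all $a\in B\setminus O$, some $b\in O\setminus B$ satisfies
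$$u(B)+u(O)\le u(B-a+b)+u(O+a-b).\tag{1}$$

We use the same symbol for a function on courses and its padded version.

### B. The Benchmark Tutor

The net value of a course in context $x$ is
$$v_x(S)=\lambda_xf_1(S)+(1-\lambda_x)f_2(S)-c(S).$$
The benchmark knows the model and obtains $v_x^*=\max_Sv_x(S)$. A course is *$\epsilon$-optimal* if its net value is at least $v_x^*-\epsilon$. The average regret over a known number $n$ of students is
$$R(n)=\frac1n\,\mathrm E\sum_{i=1}^n\big[v^*_{x_i}-v_{x_i}(S_i)\big].$$
The contexts are *$\gamma$-informative* if $\max_x\lambda_x-\min_x\lambda_x\ge\gamma$.

**Example 1.** Three materials cost $0.25$ each. They are worth $(1,0,0.6)$ to type 1 and $(0,1,0.6)$ to type 2. A student's mean score is the largest worth among the materials she sees, so Assumption 1 holds. If $\lambda_x=1/2$, BF shows the third material and stops, with net value $0.35$. Showing the first two gives $0.5$.

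### C. mixTutor

**Exchange graphs.** Let $u_1,u_2$ be any functions on padded courses. Their *exchange graph* at $B$ has two arcs for each $a\in B$ and $b\notin B$:
$$w(a\to b)=u_1(B-a+b)-u_1(B),\qquad w(b\to a)=u_2(B-a+b)-u_2(B).$$
A closed walk with $2\ell>0$ arcs has *length* $\ell$. For $\tau>0$, it is *$\tau$-heavy* if its weight is at least $\tau\ell^2$.

If a heavy walk splits into two closed walks, one of them is heavy. A shortest heavy walk is therefore a simple cycle, of length at most $Q$. It can be found in polynomial time by computing the heaviest closed walk of each length.

**Defects.** A *quartet* consists of a set $Z$ of size $Q-2$ and four further elements. Each of the three ways to split these four into pairs $P,P'$ gives a sum $u(Z\cup P)+u(Z\cup P')$. We say that $u$ has a *$\xi$-defect* at the quartet if one sum exceeds both others by more than $\xi$. By (1), a valuated matroid has no $0$-defect.

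**The line through two contexts.** Fix a context $x$ and a *partner* context $x'$. Write
$$v=v_x,\qquad d=v_{x'}-v_x,\qquad v^\theta=v+\theta d.$$
If $\lambda_x\ne\lambda_{x'}$, the two pure types lie on this line, on opposite sides of $\theta=0$. mixTutor guesses their positions $\alpha$ and $-\beta$ and tries to improve its course as if the guess were right. A failed attempt produces a defect, and the defect shows in which direction the guess was wrong.

**Estimates.** Given $\gamma,\epsilon\in(0,1]$, let $\eta=\epsilon/(96Q^3)$. Let $M$ be the least multiple of $\eta/2$ that is at least $2/\gamma$, and let $\Gamma=\{\eta/2,\eta,\ldots,M\}$.

When a value $v_x(S)$ is first needed, mixTutor gives $S$ to enough fresh students of context $x$ to estimate it within $\eta/(6M)$, and stores the estimate. Other students receive the empty course in the meantime. Hats denote quantities computed from stored estimates. The pseudocode is in Fig. 1.

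> **MAIN.** For each context $x$, start with a padding $B$ of the empty course. Run one phase for each $\tau=1,\frac12,\frac14,\ldots$, ending with the first $\tau\le\epsilon/(4Q^2)$. A round of a phase runs SEARCH with each partner $x'\ne x$. If some $B'$ is accepted, set $B=B'$ and start a new round. End the phase when a round accepts nothing, or after $33Q^2$ rounds.
>
> **SEARCH.** Run a binary search for $\alpha\in\Gamma$. For each trial $\alpha$, run a new binary search for $\beta\in\Gamma$, guided by TEST. A report about $\alpha$ ends the inner search and guides the outer one. If the inner search runs out of candidates, report that $\alpha$ is too small. An acceptance ends both searches.
>
> **TEST$(\alpha,\beta)$.**
> 1. Set $\kappa=\beta/(\alpha+\beta)$, $u_1=\kappa\hat v^{\alpha}$ and $u_2=(1-\kappa)\hat v^{-\beta}$, so that $u_1+u_2=\hat v$.
> 2. If the exchange graph at $B$ has no $\tau$-heavy cycle, report that $\beta$ is too small.
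> 3. Otherwise take a shortest one, $C$, and set $B'=B\triangle V(C)$. Accept $B'$ if $\hat v(B')\ge\hat v(B)+\tau/2$.
> 4. Otherwise find, among the quartets of Lemma 1, a $6\eta$-defect of $\hat v^\alpha$ or of $\hat v^{-\beta}$. Recompute its three sums using $\hat v^{-M}$ in the first case and $\hat v^{M}$ in the second. If the formerly largest sum exceeds at least one other by more than $2\eta$, report that the parameter concerned is too small. If not, report that it is too large.

*Fig. 1. Pseudocode for mixTutor.*

### D. Regret and Confidence Bounds

The notation $\tilde O$ hides polylogarithmic factors in all parameters.

**Theorem 1.** *Suppose that Assumption 1 holds and the contexts are $\gamma$-informative for a known $\gamma>0$. With probability at least $1-\delta$, mixTutor finds an $\epsilon$-optimal course for every context. The expected number of students it uses is*
$$\tilde O\!\left(\frac{|\mathcal X|^2Q^{11}}{\nu\gamma^2\epsilon^2}\right).$$
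*Apart from collecting scores, it uses $\mathrm{poly}(Q,|\mathcal X|,\log\frac1{\gamma\epsilon})$ arithmetic operations. For suitable $\epsilon$ and $\delta$, giving the courses found to all later students yields*
$$R(n)=\tilde O\!\left(Q^4\Big(\frac{|\mathcal X|^2}{\nu\gamma^2n}\Big)^{1/3}\right).$$

The proof uses four lemmas. The first assumes no structure on $u_1,u_2$, so it applies to wrong guesses too.

**Lemma 1.** *Let $0\le\xi\le\tau/(2Q)$, let $C$ be a shortest $\tau$-heavy cycle at $B$, and let $B'=B\triangle V(C)$. For each $j$ there is an explicit list of at most $Q^3$ quartets with the following property. If neither $u_j$ has a $\xi$-defect on its list, then*
$$(u_1+u_2)(B')\ge(u_1+u_2)(B)+\tau-\xi.$$

*Proof.* Write $C=a_1b_1\cdots a_\ell b_\ell$. Let $w_j$ be the total weight of its arcs defined by $u_j$. It suffices to show that
$$u_j(B')-u_j(B)\ge w_j-\xi\ell^2/2,\tag{2}$$
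since the two inequalities add up to a gain of at least $(\tau-\xi)\ell^2$. By symmetry we take $j=1$.

Adding a linear function $p$ to $u_1$ and subtracting it from $u_2$ changes each arc weight by $p(\text{head})-p(\text{tail})$. This affects neither cycle weights, nor defects, nor (2). We may therefore assume that each arc $a_i\to b_i$ has weight $m=w(C)/\ell\ge\tau\ell$, and that the other arcs of $C$ have weight zero.

For $i\ne k$, the arc $a_i\to b_k$ and the part of $C$ from $b_k$ to $a_i$ form a cycle of some length $h$ with $1\le h<\ell$. This cycle is not heavy, so
$$w(a_i\to b_k)-m<\tau h^2-hm\le-\tau.\tag{3}$$

Let $B_s$ be obtained from $B$ by replacing $a_1,\ldots,a_s$ with $b_1,\ldots,b_s$. For $i,k>s$ put
$$e^s_{ik}=u_1(B_s-a_i+b_k)-u_1(B_s)-m.$$
We claim that $|e^s_{ii}|\le s\xi$, and that $e^s_{ik}\le-\tau+s\xi$ for $i\ne k$. For $s=0$ this follows from (3).

For the induction step, let $r=s+1$ and $i,k>r$. Put on the list the quartet with $Z=B_s-a_r-a_i$ and elements $a_r,a_i,b_r,b_k$. After subtracting $u_1(B_s)+u_1(B_r)+m$, its three sums are
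$$e^r_{ik},\qquad e^s_{ik},\qquad e^s_{rk}+e^s_{ir}-e^s_{rr}.$$
The third is at most $-2\tau+3s\xi\le-\tau+s\xi$. Since there is no defect, the first exceeds the larger of the other two by at most $\xi$. This gives both upper bounds in the claim.

If $i=k$, the second sum exceeds the third by at least $\tau-2s\xi>\xi$. The absence of a defect then forces $e^r_{ii}\ge e^s_{ii}-\xi$. This proves the claim. Summing $u_1(B_{s+1})-u_1(B_s)\ge m-s\xi$ over $s<\ell$ gives (2). ∎

**Lemma 2** (Murota [7]). *Let $u_1,u_2$ be valuated matroids. For any padded course $O$, the exchange graph at $B$ contains vertex-disjoint cycles of total weight at least $(u_1+u_2)(O)-(u_1+u_2)(B)$.*

*Proof.* Apply (1) to $u_j$, replace $O$ by $O+a-b$, and repeat until $B$ is reached. This gives a perfect matching between $B\setminus O$ and $O\setminus B$ whose $u_j$-arcs weigh at least $u_j(O)-u_j(B)$. The union of the two matchings is a set of disjoint directed cycles. ∎

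For the next two lemmas, assume that all estimates have the prescribed accuracy. Then $|\hat v^\theta-v^\theta|\le\eta/2$ on every evaluated course whenever $|\theta|\le M$.

Fix a partner with $\Delta=|\lambda_{x'}-\lambda_x|\ge\gamma/2$, which exists for every $x$. Name the types so that $\lambda_{x'}>\lambda_x$. Then $d=\Delta(f_1-f_2)$, and
$$v^{\alpha^*}=f_1-c,\qquad v^{-\beta^*}=f_2-c,\qquad\text{where }\ \alpha^*=\frac{1-\lambda_x}{\Delta},\quad \beta^*=\frac{\lambda_x}{\Delta}.$$
Both $\alpha^*$ and $\beta^*$ lie in $[0,M]$, and $\alpha^*\ne-\beta^*$. Round them up to points $\alpha',\beta'$ of $\Gamma$. Since $|d|\le1$, the functions $\hat v^{\alpha'}$ and $\hat v^{-\beta'}$ are within $\eta$ of $f_1-c$ and $f_2-c$.

Call a report *correct* if it truly describes a strict inequality between $\alpha$ and $\alpha'$, or between $\beta$ and $\beta'$.

**Lemma 3.** *Every report made in Step 4 is correct.*

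*Proof.* By symmetry, consider a $6\eta$-defect of $\hat v^\alpha$. A function within $\eta$ of a valuated matroid has no $4\eta$-defect, so $\alpha\ne\alpha'$.

Take the pairing that gives the largest sum in the defect. Let $\phi_1(\theta)$ and $\phi_2(\theta)$ be its sum minus each of the other two sums, all evaluated for $v^\theta$. These functions are affine in $\theta$ and are estimated within $2\eta$. In particular, $\phi_1(\alpha),\phi_2(\alpha)>4\eta$.

At $\theta=\alpha^*$ and at $\theta=-\beta^*$, the largest of the three sums is attained at least twice. So at each of these two points, if one $\phi_i$ is positive, the other is zero. In particular, $\alpha\ne\alpha^*$.

Suppose that $\alpha<\alpha^*$, so that $\alpha<\alpha'$. Some $\phi_i$ is nonpositive at $\alpha^*$ and is therefore decreasing. Hence $\phi_i(-M)>4\eta$, and the report is "too small".

Suppose that $\alpha>\alpha^*$, so that $\alpha>\alpha'$. If $\phi_1$ were positive at both $\alpha^*$ and $-\beta^*$, then $\phi_2$ would have two distinct zeros, contradicting $\phi_2(\alpha)>0$. The same holds with the indices exchanged. Thus each $\phi_i$ is nonpositive somewhere in $[-M,\alpha)$ and positive at $\alpha$. It follows that $\phi_1(-M),\phi_2(-M)\le0$, and the report is "too large". ∎

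**Lemma 4.** *Let $\tau\ge12Q\eta$, $\alpha\ge\alpha'$ and $\beta\ge\beta'$. If TEST$(\alpha,\beta)$ finds no heavy cycle, then $v_x^*-v(B)\le4Q^2\tau$.*

*Proof.* Every cycle has mean arc weight at most $\rho=Q\tau/2$. By shortest-path duality, there are potentials $p$ with $w+p(\text{tail})-p(\text{head})\le\rho$ on every arc.

Put $\mu=\alpha\beta/(\alpha+\beta)$, so that $\kappa=\mu/\alpha$ and $1-\kappa=\mu/\beta$. For $a\in B$ and $b\notin B$ let
$$s=\hat v(B-a+b)-\hat v(B),\qquad t=\hat d(B-a+b)-\hat d(B)+\frac{p(a)-p(b)}{\mu}.$$
The two arcs between $a$ and $b$ give $\kappa s+\mu t\le\rho$ and $(1-\kappa)s-\mu t\le\rho$. Hence $s\le2\rho$.

Define $\kappa',\mu'$ in the same way from $\alpha',\beta'$. Then
$$\kappa's+\mu't=\frac{\mu'}{\mu}(\kappa s+\mu t)+\mu'\Big(\frac1{\alpha'}-\frac1\alpha\Big)s\le3\rho,$$
because both coefficients lie in $[0,1]$. Likewise, $(1-\kappa')s-\mu't\le3\rho$. Potentials cancel around cycles. So in the graph of TEST$(\alpha',\beta')$, any family of disjoint cycles weighs at most $2Q\cdot3\rho=3Q^2\tau$.

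Apply Lemma 2 to the valuated matroids $\kappa'(f_1-c)$ and $(1-\kappa')(f_2-c)$. Passing to their exchange graph changes the weight of a family of disjoint cycles by at most $2Q\eta$. Their sum is within $\eta/2$ of $v$, since $\kappa'\alpha'=(1-\kappa')\beta'$. Thus
$$v_x^*-v(B)\le3Q^2\tau+2Q\eta+\eta\le4Q^2\tau.\qquad∎$$

*Proof of Theorem 1.* Every phase has $\tau>\epsilon/(8Q^2)=12Q\eta$. So Lemma 1 applies with $\xi=6\eta$, and Step 4 always finds a defect. Here we use that a $\xi$-defect of $u_1$ or $u_2$ is also one of $\hat v^\alpha$ or $\hat v^{-\beta}$.

Assume that all estimates are accurate and that $v_x^*-v(B)>4Q^2\tau$. We show that SEARCH accepts a course when run with the partner fixed above.

Consider an inner search with $\alpha\ge\alpha'$. Its Step 2 reports are correct by Lemma 4, and its Step 4 reports are correct by Lemma 3. It therefore never discards $\beta'$, and must end with an acceptance or a report about $\alpha$. Consequently, an inner search can run out of candidates only if $\alpha<\alpha'$. All reports to the outer search are thus correct. It never discards $\alpha'$, so it must end with an acceptance.

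Each acceptance increases $v(B)$ by at least $\tau/4$. The first phase starts with a gap of at most $1$. By induction, each phase starts with a gap of at most $8Q^2\tau$, accepts at most $32Q^2$ times, and ends with a gap of at most $4Q^2\tau$. The final gap is at most $\epsilon$.

Each TEST evaluates $O(Q^3)$ courses, and each SEARCH makes $O(\log^2|\Gamma|)$ tests. So the algorithm always takes $\tilde O(|\mathcal X|^2Q^5)$ estimates. By Hoeffding's inequality and a union bound, $\tilde O(Q^6/(\gamma\epsilon)^2)$ scores per estimate make all of them accurate with probability at least $1-\delta$. Each score requires at most $1/\nu$ students in expectation. This gives the stated expected number $N$ of students.

Finally, no student contributes more than $Q+1$ to the total regret. Hence $R(n)\le\epsilon+(Q+1)(N/n+\delta)$. Take $\delta=1/n$ and $\epsilon=Q^4(|\mathcal X|^2/(\nu\gamma^2n))^{1/3}$. If this $\epsilon$ exceeds $1$, use the empty course, whose regret is at most $1$. ∎

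Without informative contexts, learning is still possible at a much slower rate.

**Theorem 2.** *Under Assumption 1 alone, for $\epsilon\in(0,1]$, local search finds an $\epsilon$-optimal course for a given context with probability at least $1-\delta$. It uses $Q^{O(1/\epsilon)}\log(2/\delta)$ students of that context and as many operations. For $n\ge\max\{2,|\mathcal X|^2\}$, this yields $R(n)=O(\log Q/\log n)$.*

*Proof.* Let $p=\lceil4/\epsilon\rceil$ and $\tau=\epsilon/(4Q(p+1))$. A *neighbor* of a course is obtained by adding at most $p+1$ materials and removing at most $p+1$.

Start from the empty course. Estimate its value and those of all its neighbors within $\tau/8$, and move whenever an estimated gain is at least $\tau/2$. With accurate estimates there are at most $4/\tau$ moves, so we stop after that many in any case. Hoeffding's inequality gives the stated cost. At the final course $S$, no neighbor has a true gain of $\tau$ or more.

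Pad $S$ to $B$, and consider the exchange graph of $u_1=\lambda_x(f_1-c)$ and $u_2=(1-\lambda_x)(f_2-c)$. By Lemma 1 with $\xi=0$, no closed walk of length $\ell\le p+1$ is heavy. Each such walk therefore weighs at most $\tau(p+1)\ell$.

Choose a dummy $o\notin B$. For $a\in B$ set $r(a)=v_x(B)-v_x(B-a+o)$, which is zero if $a$ is a dummy. The arcs $a\to o$ and $o\to a$ together weigh $-r(a)$. Let $g=v_x+c$ and $T=\{a:r(a)>0\}$. Since costs are nonnegative and $g$ is submodular,
$$\sum_{a\in T}r(a)\le\sum_{a\in T}\big[g(S)-g(S-a)\big]\le g(S)-g(S\setminus T)\le1.$$

Take the cycles given by Lemma 2 for an optimal course. Cut each cycle of length $\ell>p$ at $\lceil\ell/p\rceil$ vertices of $B$ into paths with at most $2p$ arcs. Rotate the cuts uniformly at random, so that each vertex is cut with probability at most $2/p$. Close each path through $o$.

The resulting closed walks and the uncut cycles each have length at most $p+1$, and their total length is at most $2Q$. Each cut vertex $a$ has added weight $-r(a)$. Taking expectations,
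$$v_x^*-v_x(S)\le2Q\tau(p+1)+2/p\le\epsilon.$$

For the regret, treat each context separately with $\delta=1/n$ and $\epsilon=C\log Q/\log n$, for a large constant $C$. If $\epsilon>1$, use the empty course. Otherwise exploration and failure contribute $O(n^{-1/4}\log n)$ to $R(n)$. ∎

## III. Impossibility Results

We now construct populations that show the limits of any tutor. In all of them, extra materials never lower the mean score, all materials have the same cost, and exams are pass or fail. The bounds allow unlimited computation. They extend to larger $Q$ by adding materials that have no effect.

### A. Two Types

**Theorem 3.** *Let $Q=2L$, $0\le\gamma\le1/2$ and $1\le n\le e^{L/8}/4$. For every tutor there is a population satisfying Assumption 1, with two equally likely contexts and $\lambda_x=(1\pm\gamma)/2$, such that*
$$R(n)\ge\frac1{1280}\min\Big\{\frac1L,\ (L^2\gamma^2n)^{-1/3}\Big\}.$$

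For $\gamma=0$ the minimum is $1/L$. Choosing $L=\lceil8\ln(4n)\rceil$ then gives $R(n)=\Omega(1/\log n)$ whenever $Q\ge2L$.

The idea is to offer each lesson in two versions, one preferred by each type. In an even mixture the two preferences cancel, except on an exponentially small fraction of the courses.

*Proof.* **Construction.** Let $\zeta=\min\{1,(L/(\gamma^2n))^{1/3}\}$, with $\zeta=1$ if $\gamma=0$. Arrange the materials in positions $1,\ldots,L$, with two at each position. A secret $\sigma$ selects one material at each position, uniformly and independently. Put $h_1(q)=1$ if $q$ is selected and $h_1(q)=0$ otherwise, and let $h_2=1-h_1$.

There are slots $0,\ldots,L$. For type $j$, a material $q$ at position $i$ can be matched in two ways:

- *right*, to slot $i$, with weight $13L$;
- *left*, to slot $i-1$, with weight $13L+\zeta h_j(q)-T_j\mathbf 1[i=1]$.

Here $T_1=3\zeta L/4$ and $T_2=12L$. Let $F_j(S)$ be the largest weight of a matching of materials in $S$.

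Give each material at position $i$ an additional value $p_i=2(L-i)+1$, and let $p(S)$ be the total over $S$. With $Z=40L^2$, define
$$f_j(S)=\frac14+\frac{F_j(S)+p(S)}{Z},\qquad c_q=\frac{13L}{Z}.$$
Assumption 1 holds by (F1). The bound on $n$ forces $L\ge3$. Hence $F_j+p\le15L^2+14L\le20L^2$, and $f_j\in[1/4,3/4]$.

**The best matchings.** Call a position a *gap*, a *single* or a *double* if $S$ contains zero, one or two of its materials. A *run* is a maximal interval without gaps. Different runs use disjoint slots.

Apart from the term $13L$ per edge, the weight of any matching lies in $[-12L,L]$. So some best matching has maximum cardinality. There are three cases for a run $[s,t]$.

(a) *No double, and $s>1$.* Sending every material left is optimal.

(b) *No double, and $s=1$.* In a maximum matching, an initial segment goes left and the rest goes right. One of the two extreme choices is optimal. Type 2 sends everything right. Relative to sending everything right, type 1 gains $\zeta z(S)$, where
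$$z(S)=\Big(\sum_{q\in S\text{ in this run}}h_1(q)-\frac{3L}4\Big)^+.$$
Set $z(S)=0$ if $S$ has no run of this kind.

(c) *The last double is at $m$.* A maximum matching fills all the slots $s-1,\ldots,t$. Working down from slot $t$, the materials after position $m$ must go right. Each of the positions $s,\ldots,m$ can send its best material left, while the other material at $m$ goes right. This is optimal. The penalty $T_j$ is paid exactly when $s=1$.

Let $I(S)$ be the set of positions that send a material left in cases (a) and (c). It depends on neither $j$ nor $\sigma$. We have shown that
$$F_j(S)=H_j(S)+\zeta b_j(S)+\mathbf 1[j=1]\,\zeta z(S),\qquad b_j(S)=\sum_{i\in I(S)}\ \max_{q\in S\text{ at }i}h_j(q),\tag{4}$$
where $H_j\ge0$ does not depend on $\sigma$. A single in $I(S)$ contributes $1$ to $b_1+b_2$, and a double contributes $2$. So $b_1+b_2$ does not depend on $\sigma$ either.

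Call $S$ *regular* if every position is a single. In that case $b_1=b_2=0$. Call $S$ *revealing* if $z(S)>0$. By Hoeffding's inequality, a fixed course is revealing with probability at most $e^{-L/8}$ over $\sigma$.

**Non-revealing courses are suboptimal.** Consider the quantity
$$Z\big(v_x(S)-\tfrac14\big)-\sum_ip_i-\lambda_x\zeta z(S).$$
It is zero for regular courses. For other courses it is a sum of the following contributions.

- A double at $m$ that is not the last in its run contributes $p_m-13L<0$.
- A gap $g$, together with a following run that is empty or has no double, contributes at most $-p_g+(L-g)\le-1$.
- A gap $g$, together with a following run whose last double is at $m$, contributes at most $-p_g+p_m+(m-g)\le-1$.
- A run starting at position $1$, with last double at $m$, contributes at most $p_m+m-(1-\lambda_x)T_2\le2L-3L\le-1$.

An irregular course has at least one contribution of the last three kinds. The regular course $\sigma$ has $z=L/4$, and $\lambda_x\ge1/4$. Hence every non-revealing course satisfies
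$$v_x^*-v_x(S)\ge\frac1Z\Big(\frac{\zeta L}{16}+\mathbf 1[S\text{ is irregular}]\Big).\tag{5}$$

**Revealing courses are hard to find.** Let $\mathrm P_\sigma$ be the law of the tutor's observations and choices. Let $\mathrm P'_\sigma$ be the law when the term $z$ is deleted from (4). Let $\mathrm P_0$ be the law when, in addition, both $b_j$ are replaced by $(b_1+b_2)/2$.

The law $\mathrm P_0$ does not depend on $\sigma$. The mean scores under $\mathrm P_0$ and $\mathrm P'_\sigma$ lie in $[1/4,3/4]$. They agree on regular courses and otherwise differ by at most $\gamma\zeta/(80L)$. So a regular course contributes no KL divergence, and an irregular one contributes at most $\gamma^2\zeta^2/(1200L^2)$.

Let $N_0=\lfloor150L^2/(\gamma\zeta)^2\rfloor+1$, with $N_0=\infty$ if $\gamma=0$. Stop the process after $n$ students, or just before the exam of the $N_0$th irregular course if that comes first. By the chain rule, the divergence between the stopped laws is at most $1/8$. By Pinsker's inequality, their total variation distance is at most $1/4$.

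Under $\mathrm P_0$, with $\sigma$ uniform, a revealing course is assigned with probability at most $ne^{-L/8}\le1/4$. The laws $\mathrm P_\sigma$ and $\mathrm P'_\sigma$ coincide until such a course is assigned. So for some $\sigma$, with $\mathrm P_\sigma$-probability at least $1/2$, the stopped process contains no revealing course. By (5),
$$R(n)\ge\frac1{2nZ}\min\Big\{\frac{n\zeta L}{16},\,N_0\Big\}=\frac{\zeta}{1280L},$$
where the equality uses $\gamma^2n\zeta^3\le L$. ∎

**Corollary 1.** *Consider a randomized algorithm that maximizes the sum of two gross substitutes functions on $2L$ elements with probability at least $1/2$, given an exact value oracle for the sum alone. In the worst case it makes at least $e^{L/8}/2-1$ queries.*

*Proof.* Take $\gamma=0$ above, and use the functions $(f_1-c)/2$ and $(f_2-c)/2$. By (4), the answers agree with those of a fixed function until a revealing course is queried. By (5), every maximizer is revealing. So with $k$ queries and one output, the success probability over $\sigma$ is at most $(k+1)e^{-L/8}$. ∎

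### B. Three Types

We use two published facts.

**(F3)** Expander codes [16]. There are constants $D$ and $\delta_0>0$ with the following property. For every large even $N$, some $H\in\mathbb F_2^{(N/2)\times N}$ has at most $D$ ones in each row and column and satisfies $|Hy|\ge|y|$ whenever $|y|\le\delta_0N$. Here $|\cdot|$ is Hamming weight.

**(F4)** Split matroids [17]. Let $0\le k\le N$, and let $\{E_w\}$ be $N$-element sets whose pairwise intersections have size at most $N-2k$. Then
$$\rho(S)=\min\Big\{|S|,\ N,\ \min_w|S\setminus E_w|+N-k\Big\}$$
is a matroid rank function.

**Theorem 4.** *There is a constant $c_0>0$ such that the following holds for all large $Q$ and all $n\le2^{c_0Q}$. For every tutor, some population with one context and three equally likely gross substitutes types has $R(n)\ge c_0$. This holds even if each student's type is disclosed after her exam.*

*Proof.* **Clusters.** Take $H$ from (F3) and let $t=\lfloor\delta_0N/6\rfloor$. Call $y\in\mathbb F_2^N$ *good* if $|Hy|<t$. By (F3), two good words are at distance either below $2t$ or above $\delta_0N$. Distinct words of $\ker H$ are at distance above $\delta_0N$.

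Extend $\ker H$ to a maximal set $\mathcal C$ of good words with pairwise distances above $\delta_0N$. Every good word is then at distance below $2t$ from $\mathcal C$. Draw a secret $\sigma$ uniformly from $\ker H$, which has at least $2^{N/2}$ elements.

**Construction.** Write each equation of $Hy=0$ as at most $2^D$ clauses, one for each forbidden assignment. A word $y$ violates exactly $|Hy|$ clauses. Put $K=D2^D+1$.

For each variable $y_i$, make a ring of $2K$ materials that are alternately copies of the literals $y_i=0$ and $y_i=1$. Give each occurrence of a literal in a clause its own copy, and *mark* one further copy of each literal. Let $E_y$ be the set of marked copies that agree with $y$. Let $\rho_\sigma$ be the rank function in (F4) for $k=3t$ and the sets $E_w$ with $w\in\mathcal C\setminus\{\sigma\}$.

Color the edges of each ring alternately 1 and 2. For $j=1,2$, let $F_j(S)$ be $2K$ times the number of edges of color $j$ that meet $S$. Let $F_3(S)$ be the number of clauses with one of their copies in $S$, plus $\rho_\sigma$ of the marked part of $S$. All three are multiples of matroid rank functions.

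Set $Z=2K^2N$, $f_j=F_j/Z$ and $c_q=K/Z$. The net value of $S$ is $U(S)/(3Z)$, where $U(S)=F_1(S)+F_2(S)+F_3(S)-3K|S|$.

**Good courses identify the secret.** On one ring, each of the two alternating selections contributes $K^2$ to $F_1+F_2-3K|S|$. Every other selection contributes at most $K^2-K$. Replacing such a selection by the copies of $y_i=0$ removes at most $K$ materials, so it lowers $F_3$ by at most $K$.

These replacements turn $S$ into the encoding of a word $y(S)$ without lowering $U$. The word $y(S)$ does not depend on $\sigma$. Compared with the encoding of $\sigma$, the encoding of $y$ loses
$$|Hy|+\big(3t-\mathrm{dist}(y,\mathcal C\setminus\{\sigma\})\big)^+$$
in $U$. Suppose that $\mathrm{dist}(y,\sigma)\ge2t$. Then either $y$ is not good, or it is at distance below $2t$ from $\mathcal C\setminus\{\sigma\}$. In both cases the loss is at least $t$.

**The secret is hard to find.** Consider the reference population in which no word is omitted from $\mathcal C$. A fixed course has a different value of $F_3$ for at most one secret, since $\sigma$ must be the unique minimizer in (F4). Its word $y(S)$ is at distance below $2t$ from at most one secret.

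Couple the true and reference populations until either event occurs. If $n\le2^{N/2}/4$, then with probability at least $1/2$ neither event occurs for any student. Hence $R(n)\ge t/(6Z)$ for some $\sigma$. This is bounded below by a positive constant, and $Q=2KN$. ∎

## IV. Conclusion

For two hidden types with gross substitutes scores, the optimal course can be learned at a polynomial rate from exam scores and one weakly informative question. Without an informative context, the number of students needed can grow exponentially in the inverse accuracy. With three types, even constant accuracy can require exponentially many students.

Three questions remain open. The powers of $Q$ in Theorem 1 are large and have not been optimized. For uninformative contexts, the upper and lower regret bounds differ by a factor $\log Q$. Finally, our benchmark chooses the course from the context alone, and we do not know the cost of competing with a tutor that also learns the student's type during the course.

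## References

[1] C. Tekin and M. van der Schaar, "eTutor: Online learning for personalized education," arXiv:1410.3617, 2014.

[2] C. Tekin and M. van der Schaar, "Episodic multi-armed bandits," arXiv:1508.00641.

[3] A. Dress and W. Terhalle, "Well-layered maps: A class of greedily optimizable set functions," *Applied Mathematics Letters*, 1995.

[4] R. Paes Leme, "Gross substitutability: An algorithmic survey," *Games and Economic Behavior*, 2017.

[5] A. Tajdini, L. Jain and K. Jamieson, "Nearly minimax optimal submodular maximization with bandit feedback," arXiv:2310.18465.

[6] T. Oki and S. Sakaue, "No-regret M♮-concave function maximization: Stochastic bandit algorithms and hardness of adversarial full-information setting," arXiv:2405.12439.

[7] K. Murota, "Valuated matroid intersection I: Optimality criteria" and "II: Algorithms," *SIAM Journal on Discrete Mathematics*, 1996.

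[8] K. Bérczi, T. Király, Y. Yamaguchi and Y. Yokoi, "Matroid intersection under restricted oracles," arXiv:2209.14516.

[9] H. Hirai, Y. Iwamasa, K. Murota and S. Živný, "A tractable class of binary VCSPs via M-convex intersection," *ACM Transactions on Algorithms*, 2019.

[10] C. Scott, G. Blanchard and G. Handy, "Classification with asymmetric label noise: Consistency and maximal denoising," in *COLT*, 2013.

[11] J. Lee, M. Sviridenko and J. Vondrák, "Submodular maximization over multiple matroids via generalized exchange properties," *Mathematics of Operations Research*, 2010.

[12] M.-F. Balcan and N. J. A. Harvey, "Submodular functions: Learnability, structure, and optimization," arXiv:1008.2159.

[13] I. Doron-Arad, A. Kulik and H. Shachnai, "You (almost) can't beat brute force for 3-matroid intersection," arXiv preprint, 2024.

[14] S. Fujishige and Z. Yang, "A note on Kelso and Crawford's gross substitutes condition," *Mathematics of Operations Research*, 2003.

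[15] K. Murota, "Multiple exchange property for M♮-concave functions and valuated matroids," *Mathematics of Operations Research*, 2018.

[16] M. Sipser and D. A. Spielman, "Expander codes," *IEEE Transactions on Information Theory*, 1996.

[17] K. Bérczi, T. Király, T. Schwarcz, Y. Yamaguchi and Y. Yokoi, "Hypergraph characterization of split matroids," *Journal of Combinatorial Theory, Series A*, 2023.
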